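# A Short Proof of a Corrected Stability Theorem for Sparsity-Promoting Integral Concurrent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short stability proof for the sparsity-promoting integral concurrent learning (SP-ICL) law of Satharasi, Ogri, Qureshi, Volle, and Kamalapurkar. The setting is theirs: an exact linear parametrization with parameters in a known ball, an input matrix of full row rank, and a diagonal adaptation gain. Their main theorem is false as printed, so a corrected version is proved. One energy identity gives global solutions and, under finite excitation, exponential convergence to a ball whose radius is at most linear in the regularization weight. Confinement of the errors follows from two sign checks, under the original feedback gain conditions, an initial estimate in the projection set, and a corrected radius. Counterexamples show that none of the corrections can be omitted.

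## I. Introduction

An adaptive controller must keep its tracking error small while it learns the plant. Classical designs need persistent excitation for the parameter estimates to converge [2]. Concurrent learning [3] and its integral form [4] reuse recorded data, so excitation over a finite interval suffices. When the model is built from a large library of candidate functions, one also wants most estimated coefficients to vanish, as in sparse identification of nonlinear dynamics [5].

Satharasi et al. [1] combine these aims by adding the subgradient of an $\ell_1$ penalty to a projected integral concurrent learning law. Their main theorem asserts global existence, confinement of the errors to a ball, and an explicit ultimate bound. The proof starts from a tangent-cone invariance lemma and treats the periods before and after excitation separately. Each period has its own Lyapunov function, existence argument, comparison estimate, and argument by contradiction. A later paper by the same authors [6] studies a different law, based on directional forgetting. I know of no other proof of the theorem in [1].

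This paper gives a shorter proof and corrects the statement. **Theorem 1 of [1] cannot be proved as printed:** a constant solution of a scalar system satisfies all its hypotheses and violates its second and third conclusions. Three corrections are made.

1. The initial estimate must lie in the projection set. This is assumed in the proof in [1], but not in the statement.
2. The confinement radius must be enlarged. The smallest radius that works in general is determined below.
3. The ultimate bound must be replaced. The new bound holds for all positive gains and implies the printed one when, for example, the regularization weight is small.

The simplification comes from separating the conclusions. The projection and the penalty both pull the estimate toward the origin, and together they add energy at a bounded rate. Global existence and convergence therefore need no invariant set. Confinement, in turn, needs no excitation, so it can be proved once for all time.

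The individual ingredients are known. The Lyapunov function is the usual one in concurrent learning [3], [4], and the projection calculations are classical [7], [8]. That the signum term points inward for a diagonal gain was observed in [1]. Treating a penalty as leakage follows the analysis of $\sigma$-modification [2], [9]. Discarding coordinates outside the true support is standard for the lasso [10], and related error bounds for continuous-time sparse recovery appear in [11]. Beyond elementary analysis, the only result used without proof is local existence for differential inclusions.

## II. Problem Formulation

Vector norms without a subscript are Euclidean, matrix norms are the induced ones, and $a_+=\max\{a,0\}$. The plant is

$$\dot x=Y(x)\theta+g(x)u,\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the known maps $Y$ and $g$ are locally Lipschitz. The unknown vector $\theta\in\mathbb R^p$ has $s\le p$ nonzero entries and lies in $\Theta=\{\vartheta:\|\vartheta\|\le r_\theta\}$, where $r_\theta>0$. The reference $x_d$ is continuously differentiable, with $\|x_d(t)\|\le\bar x_d$.

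**Assumption 1.** The matrix $g(x)$ has full row rank for every $x$. Its right pseudoinverse is denoted by $g^+(x)$.

Let $\hat\theta$ be the estimate, $\tilde\theta=\theta-\hat\theta$, and $e=x-x_d$. For $K=K^\top\succ0$, the input

$$u=g^+(x)\big(\dot x_d-Y(x)\hat\theta-Ke\big)\tag{2}$$

produces

$$\dot e=-Ke+Y(x)\tilde\theta.\tag{3}$$

## III. Parameter Estimator Design

This section recalls the estimator of [1] and rewrites it for the analysis.

Fix a window $T>0$. A sample taken at $t_i\ge t_0+T$ consists of

$$Y_{f_i}=\int_{t_i-T}^{t_i}Y(x)\,d\tau,\qquad U_{f_i}=x(t_i)-x(t_i-T)-\int_{t_i-T}^{t_i}g(x)u\,d\tau.$$

A history stack holds up to $N$ samples, with empty slots counted as zero. It is updated at discrete sampling instants with no finite accumulation point. The replacement rule plays no role below. For $\kappa>0$, set

$$\mathcal Y=\sum_{i=1}^N\frac{Y_{f_i}^\top Y_{f_i}}{1+\kappa\|Y_{f_i}\|^2},\qquad \mathcal U=\sum_{i=1}^N\frac{Y_{f_i}^\top U_{f_i}}{1+\kappa\|Y_{f_i}\|^2}.\tag{4}$$

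Integrating (1) gives $U_{f_i}=Y_{f_i}\theta$, so at all times

$$\mathcal U=\mathcal Y\theta,\qquad 0\preceq\mathcal Y\preceq (N/\kappa)I.\tag{5}$$

The analysis applies equally if $\mathcal Y$ and $\mathcal U$ are any given measurable signals satisfying (5).

**Assumption 2** (finite excitation). There are $t_s\ge t_0$ and $\underline y>0$ such that $\mathcal Y(t)\succeq\underline yI$ for all $t\ge t_s$.

### A. The Update Law in Shrinkage Form

Let $\lambda,\gamma,\epsilon>0$, let $\Gamma\succ0$ be diagonal, and let $\Theta_\epsilon=\{\vartheta:\|\vartheta\|\le r_\theta+\epsilon\}$. The SP-ICL law is

$$\dot{\hat\theta}\in\operatorname{proj}_\Theta(\hat\theta,\phi,\Gamma)-\lambda\gamma\Gamma\operatorname{SGN}(\hat\theta),\qquad \phi=\Gamma\big(Y(x)^\top e+\gamma(\mathcal U-\mathcal Y\hat\theta)\big).\tag{6}$$

Here $\operatorname{SGN}(\hat\theta)$ is the set of $\sigma\in[-1,1]^p$ with $\sigma_i\hat\theta_i=|\hat\theta_i|$ for all $i$. For a ball, the smooth projection of [7, Appendix E] is

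$$\operatorname{proj}_\Theta(\hat\theta,\phi,\Gamma)=\phi-\mu\Gamma\hat\theta,\qquad \mu=c(\hat\theta)\frac{(\hat\theta^\top\phi)_+}{\hat\theta^\top\Gamma\hat\theta}.\tag{7}$$

The continuous cutoff $c:\mathbb R^p\to[0,1]$ vanishes on $\Theta$ and equals $1$ when $\|\hat\theta\|\ge r_\theta+\epsilon$. On $\Theta$, including the origin, $\mu=0$.

Solutions are locally absolutely continuous and satisfy (3) and (6) almost everywhere. Thus, for almost every $t$, there is a $\sigma\in\operatorname{SGN}(\hat\theta)$ with

$$\dot{\hat\theta}=\phi-\Gamma v,\qquad v=\mu\hat\theta+\lambda\gamma\sigma.\tag{8}$$

Two pointwise properties of the shrinkage term $v$ are needed.

**Lemma 1.** For all $\hat\theta,\phi\in\mathbb R^p$ and $\sigma\in\operatorname{SGN}(\hat\theta)$,

$$\tilde\theta^\top v\le\lambda\gamma\min\big\{\sqrt s\,\|\tilde\theta\|,\ \|\theta\|_1\big\},\tag{9}$$

and

$$\hat\theta^\top(\phi-\Gamma v)\le0\quad\text{if }\|\hat\theta\|\ge r_\theta+\epsilon.\tag{10}$$

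*Proof.* If $\mu>0$, then $\|\hat\theta\|>\|\theta\|$, so $\tilde\theta^\top\hat\theta<0$. Hence $\tilde\theta^\top v\le\lambda\gamma\tilde\theta^\top\sigma$ in all cases. Since $\sigma_i\hat\theta_i\ge0$ and $|\sigma_i|\le1$, we have $\tilde\theta_i\sigma_i\le\min\{|\tilde\theta_i|,|\theta_i|\}$. At most $s$ of these minima are nonzero, so summation and the Cauchy–Schwarz inequality give (9).

In (10), $c(\hat\theta)=1$, so the left side equals $\hat\theta^\top\phi-(\hat\theta^\top\phi)_+-\lambda\gamma\sum_i\Gamma_{ii}\sigma_i\hat\theta_i\le0$. ∎

## IV. Stability Analysis

Write $z=[e^\top,\tilde\theta^\top]^\top$. As in [1], let

$$k=\lambda_{\min}(K),\qquad \alpha=\min\{k,\gamma\underline y\},\qquad \iota=\lambda\gamma\sqrt p,$$

$$\underline m=\tfrac12\min\{1,\lambda_{\min}(\Gamma^{-1})\},\qquad \overline m=\tfrac12\max\{1,\lambda_{\max}(\Gamma^{-1})\}.$$

Given $r_e>0$, let $\bar Y$ bound $\|Y(x)\|$ on $\|x\|\le r_e+\bar x_d$. Put $D=2r_\theta+\epsilon$ and $\bar d=D\bar Y$. The two new constants are

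$$r_*=\sqrt{r_e^2+D^2},\qquad \rho=\min\left\{\frac{\lambda\gamma\sqrt s}{\alpha},\ \sqrt{\frac{\lambda\gamma\|\theta\|_1}{\alpha}}\right\}.\tag{11}$$

The proof uses the following standard existence theorem [12, §7], [13, §5]. *If $F(t,z)$ has nonempty compact convex values, is measurable in $t$, is upper semicontinuous in $z$, and is bounded on bounded sets, then $\dot z\in F(t,z)$ has a local solution from every initial point.* It also uses one scalar fact.

**Lemma 2.** Let $w$ be locally absolutely continuous on $[t_1,\infty)$, and let $a\ge0$ and $b\in\mathbb R$. If $\dot w\le-a(w-b)$ at almost every time at which $w>b$, then $w(t)\le b+(w(t_1)-b)_+\exp(-a(t-t_1))$.

*Proof.* The function $\exp(at)(w(t)-b)_+$ is locally absolutely continuous. Its derivative is nonpositive almost everywhere on $\{w>b\}$. Elsewhere the function is at its minimum, so its derivative vanishes wherever it exists. It is therefore nonincreasing. ∎

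**Theorem 1.** Under Assumption 1, the closed loop (3), (6) has the following properties.

1. A solution exists from every initial state, and every maximal solution is defined on $[t_0,\infty)$.

2. Suppose that $\hat\theta(t_0)\in\Theta_\epsilon$ and
$$\|e(t_0)\|<r_e,\qquad \bar d<kr_e.\tag{12}$$
Then $\hat\theta(t)\in\Theta_\epsilon$, $\|e(t)\|<r_e$, and $\|z(t)\|<r_*$ for all $t\ge t_0$.

3. Every solution along which Assumption 2 holds, whatever its initial state, satisfies
$$\|z(t)\|\le\sqrt{\frac{\overline m}{\underline m}}\left[\rho+\big(\|z(t_s)\|-\rho\big)_+\exp\Big(-\frac{\alpha(t-t_s)}{2\overline m}\Big)\right],\qquad t\ge t_s.\tag{13}$$

*Proof.* Let $V=\frac12\|e\|^2+\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$. By (3), (5), and (8), the terms containing $Y(x)$ cancel in $\dot V$. Along any solution, almost everywhere,

$$\dot V=-e^\top Ke-\gamma\tilde\theta^\top\mathcal Y\tilde\theta+\tilde\theta^\top v.\tag{14}$$

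*Part 1 – Existence.* For a given measurable $\mathcal Y$, the closed-loop right side is a locally bounded function, measurable in $t$ and continuous in $z$, plus a constant matrix times $\operatorname{SGN}(\hat\theta)$. The existence theorem therefore applies. For an online stack, apply it on successive sampling intervals, on each of which $\mathcal Y$ is constant.

By (9) and (14), $\dot V\le\lambda\gamma\|\theta\|_1$. Hence $z$, and with it $\dot z$, is bounded on any bounded interval of existence. The solution has a limit at the right endpoint and can be continued from there.

*Part 2 – Confinement.* By (10), Lemma 2 applies to $w=\|\hat\theta\|^2$ with $a=0$ and $b=(r_\theta+\epsilon)^2$. Thus $\hat\theta(t)\in\Theta_\epsilon$ and $\|\tilde\theta(t)\|\le D$ for all $t\ge t_0$.

By (3), $e$ is continuously differentiable. At a first time with $\|e\|=r_e$, we would have

$$0\le e^\top\dot e\le r_e(\bar d-kr_e)<0.$$

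So $\|e\|<r_e$ for all time, and $\|z\|^2<r_e^2+D^2=r_*^2$.

*Part 3 – Convergence.* Let $w=\sqrt{V/\overline m}$. This is a norm of $z$, so it is locally absolutely continuous in time, and

$$w\le\|z\|\le\sqrt{\overline m/\underline m}\;w.$$

Suppose that $t\ge t_s$ and $w>\rho$. Depending on which term attains the minimum in (11), inequality (9) bounds $\tilde\theta^\top v$ by $\alpha\rho\|\tilde\theta\|$ or by $\alpha\rho^2$. Both are at most $\alpha\rho\|z\|$. For almost every such $t$, (14) then gives

$$2\overline m\,w\dot w=\dot V\le-\alpha\|z\|(\|z\|-\rho)\le-\alpha w(w-\rho).$$

Divide by $2\overline mw$ and apply Lemma 2 with $a=\alpha/(2\overline m)$ and $b=\rho$ to obtain (13). ∎

It remains to compare this with the printed statement. Theorem 1 of [1] assumes Assumptions 1 and 2, $\|\tilde\theta(t_0)\|\le D$, conditions (12), and

$$r>\frac{\underline m}{\overline m}\max\{r_e,D\},\qquad \frac\iota\alpha<\frac{\underline m}{\overline m}r^2.\tag{15}$$

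Its conclusions, regrouped by type, are as follows.

- **(C1)** Global solutions exist, and $\|e(t)\|<r_e$ on $[t_0,t_s)$.
- **(C2)** $\|z(t)\|<r$ at $t=t_s$ and at all later times.
- **(C3)** The state converges to $\Omega_{ub,z}=\{z:\|z\|^2\le(\overline m/\underline m)\,\iota/\alpha\}$, which lies in the closed ball of radius $r$.

**Corollary 1.** Under the hypotheses of [1, Theorem 1]:

1. (C1) holds if $\hat\theta(t_0)\in\Theta_\epsilon$.
2. (C2) holds if $\hat\theta(t_0)\in\Theta_\epsilon$ and $r\ge r_*$.
3. (C3) holds if $\iota\le\alpha$ or $\|\theta\|_1\le\sqrt p$. It holds with neither restriction if $\iota$ is replaced by $r_\theta\iota$ in (15) and in $\Omega_{ub,z}$.

*Proof.* The first two items follow from items 1 and 2 of Theorem 1. For the third, combine (13) with

$$\rho^2\le(\iota/\alpha)^2,\qquad \rho^2\le\lambda\gamma\|\theta\|_1/\alpha\le r_\theta\iota/\alpha.$$

The inclusion in (C3) follows from the second inequality of (15). ∎

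## V. Counterexample Study

The examples below show that each item of Corollary 1 fails without its added condition. They are not used in the proof above. Throughout, $t_0=0$, $x_d\equiv0$, $Y\equiv g\equiv I$, and $\bar Y=\gamma=\kappa=1$.

**Example 1 (the ultimate bound).** Take $n=m=p=1$, $T=1$, and $N=2$, with samples at $t=2,3,\dots$. Each stored sample contributes $1/2$ to $\mathcal Y$. Thus $0\le\mathcal Y\le1$, and Assumption 2 holds with $t_s=3$ and $\underline y=1$.

Let $K=k\ge1$, so that $\alpha=1$ and $\iota=\lambda$, and let $\theta=r_\theta=\lambda k/(k+1)$. Then

$$\hat\theta\equiv0,\qquad e\equiv\theta/k$$

is a solution. Indeed, the right side of (3) vanishes, $\mu=0$, and (8) holds with $\sigma=(e+\mathcal Y\theta)/\lambda\in[0,1]$. Along this solution,

$$\|z\|\equiv\lambda\frac{\sqrt{k^2+1}}{k+1}.\tag{16}$$

First choose $k=1$, $\lambda=16$, $\Gamma=3$, $\epsilon=1$, $r_e=18$, and $r=7$. Then $z\equiv(8,8)$, $\bar d=D=17$, and $\underline m/\overline m=1/3$. Conditions (15) read $7>6$ and $16<49/3$, so all the printed hypotheses hold. Yet $\|z\|=8\sqrt2$ exceeds both $r=7$ and the radius $\sqrt{48}$ of $\Omega_{ub,z}$. Both (C2) and (C3) fail.

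Next choose $\Gamma=1$, any $\lambda>1$, $r_e>D$, and $r>\max\{r_*,\sqrt\lambda\}$. The printed hypotheses hold, as do $\hat\theta(0)\in\Theta_\epsilon$ and $r\ge r_*$. As $k\to\infty$, (16) tends to $\lambda$, while $\Omega_{ub,z}$ has radius $\sqrt\lambda$. So (C3) has a counterexample for every value $\iota/\alpha>1$. Since $\rho\le\lambda$ here, the ultimate radius in (13) cannot be reduced by any universal constant factor.

**Example 2 (the confinement radius).** Take $n=m=p=N=1$. Fix any $r_e,r_\theta,\epsilon,\Gamma>0$ and any $r<r_*$ satisfying the first inequality in (15). Let $\theta=r_\theta$ and $\hat\theta(0)=-(r_\theta+\epsilon)$, so that $\tilde\theta(0)=D$. Choose $k>D/r_e$, and choose $e(0)\in(0,r_e)$ with $\|z(0)\|>r$.

Take the first sample at $t_s=2T$, so that $\underline y=T^2/(1+T^2)$. For each $T$, choose $\lambda\in(0,1]$ small enough for the second inequality in (15). All the printed hypotheses now hold.

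Since $\|z\|<r_*$ by Theorem 1 and $\mathcal Y\le1$, the speed $\|\dot z\|$ is bounded independently of $T$ and $\lambda$. For small $T$, it follows that $\|z(t_s)\|>r$. Thus $r_*$ is the smallest radius for which (C2) holds in general.

**Example 3 (the initial estimate).** Take $n=m=p=2$, with the window and sampling of Example 1. Let

$$K=I,\quad \Gamma=\operatorname{diag}(10,1),\quad \lambda=5,\quad \theta=(2,0),\quad r_\theta=2,\quad \epsilon=\sqrt{17}-4.$$

Start from $\hat\theta(0)=(1,-4)\notin\Theta_\epsilon$ and $e(0)=\tilde\theta(0)=(1,4)$. Both errors have norm $D=\bar d=\sqrt{17}$.

Near $t=0$ the stack is empty and $\sigma=(1,-1)$. Also $\mu=0$ there, because $\hat\theta(0)^\top\phi(0)=-6$. The solution is therefore smooth near $0$, with $\dot e(0)=0$ and $\ddot e(0)=(40,-9)$. Since $e(0)^\top\ddot e(0)=4>0$, there is a small $t_1\in(0,t_s)$ with $\|e(t_1)\|>D$. Any $r_e\in(D,\|e(t_1)\|)$, together with a sufficiently large $r$, satisfies the printed hypotheses and violates (C1).

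## VI. Discussion

Examples 1 and 2 trace back to two steps in [1]. The passage from (31) to (32) there bounds $\lambda\gamma\tilde\theta^\top\sigma$ by $\iota$, omitting a factor $\|\tilde\theta\|$. Also, the first inequality in (15) does not place the product of the two error balls inside the ball of radius $r$.

Repairing those steps directly would replace $\iota$ by $D\iota$ and require $r\ge\sqrt{\overline m/\underline m}\,r_*$. Corollary 1 contains that repaired statement, since it uses $r_\theta\iota<D\iota/2$ and needs only $r\ge r_*$. Theorem 1 goes further: existence and convergence do not require (12), and the ultimate radius involves the sparsity $s$ instead of the library size $p$. The library still affects this radius through $\underline y$.

The proof also uses less machinery. Lemma 1 is pointwise, so tangent cones, an invariance theorem, and measurable selections are not needed. Identity (14) holds from $t_0$ onward, so existence is proved once. Part 2 holds for all time, which removes both the transition step at $t_s$ and the second argument by contradiction.

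Finally, the estimates use only $|\sigma_i|\le1$ and $\sigma_i\hat\theta_i\ge0$. Theorem 1 therefore holds with the same constants when $\sigma_i$ is replaced by $\tanh(\hat\theta_i/\delta)$ or by the unit saturation of $\hat\theta_i/\delta$, for any $\delta>0$. These are the continuous laws that [1] proposes as future work to reduce chattering.

## VII. Conclusion

For exactly parametrized plants with an input matrix of full row rank, the stability analysis of SP-ICL with a diagonal gain reduces to one energy identity and two sign checks. Solutions are global, and under finite excitation they converge exponentially to the ball of radius $\sqrt{\overline m/\underline m}\,\rho$. Under (12), solutions with $\hat\theta(t_0)\in\Theta_\epsilon$ remain in the open ball of radius $r_*$. The printed theorem of [1] is false in general, and its conclusions hold under the conditions of Corollary 1.
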